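\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{ethm}{Theorem}[section]
\newtheorem{ecor}[ethm]{Corollary}
\newtheorem{elem}[ethm]{Lemma}
\theoremstyle{definition}
\newtheorem{exe}[ethm]{Example}
\newtheorem{erem}[ethm]{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ent}[1]{\mathbf{Ent}_{\mu}\!\left(#1\right)}
\renewcommand{\phi}{\varphi}
\newcommand{\la}{\lambda}

\begin{document}

\title{\sl Otto--Villani theorem for general costs, and a modified logarithmic Sobolev inequality for log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a modified logarithmic Sobolev inequality with a position-dependent Hamiltonian $H$ implies the transportation inequality, with constant one, for every continuous cost $c\geq0$ which vanishes on the diagonal, is sufficiently regular in $x$, and satisfies $H(x,\nabla_xc)\leq c$. For Bregman costs this answers a question of I.~Gentil. His inequality, written for an arbitrary measure, is moreover equivalent to an inequality of Pr\'ekopa--Leindler type. If it is weakened by any factor $K>1$, the transportation inequality may fail with every constant. The counterexample comes from a new dimension-free inequality, valid for every centered log-concave density on $\dR^n$. Its Hamiltonian depends on the position and is bounded, in exponential mean, by the Laplace transform of the measure.

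\begin{center}{\bf R\'esum\'e}\end{center}

Nous \'etendons le th\'eor\`eme d'Otto et Villani aux co\^uts r\'eguliers, positifs et nuls sur la diagonale, qui v\'erifient $H(x,\nabla_xc)\leq c$. Le cas des co\^uts de Bregman r\'epond \`a une question de I.~Gentil, et la constante $1$ y est critique. Nous obtenons aussi, pour toute densit\'e log-concave centr\'ee, une in\'egalit\'e de Sobolev logarithmique modifi\'ee dont le hamiltonien d\'epend de la position et est contr\^ol\'e en moyenne exponentielle par la transform\'ee de Laplace.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\dR^n$ and write
$\ent{F}=\int F\log F\,d\mu-\int F\,d\mu\,\log\int F\,d\mu$.
A modified logarithmic Sobolev inequality with Hamiltonian $H$ is the statement
\begin{equation}
\label{e-ls}
\ent{e^g}\leq\int H(x,\nabla g(x))\,e^{g(x)}d\mu(x)
\end{equation}
for all test functions $g$. A transportation inequality with cost $c$ is the statement
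\begin{equation}
\label{e-t}
W_c(F\mu,\mu):=\inf\big\{\dE\,c(X,Y)\,;\ X\sim F\mu,\ Y\sim\mu\big\}\leq\ent{F}
\end{equation}
for all probability densities $F$ with respect to $\mu$. Otto and Villani \cite{OV} proved that \eqref{e-ls} with $H=C|p|^2/2$ implies \eqref{e-t} with $c=|x-y|^2/(2C)$. Bobkov, Gentil and Ledoux \cite{BGL} gave a proof by Hamilton--Jacobi equations. It was adapted to some non-quadratic costs in \cite{GGM}, and to convex functions of a distance satisfying a doubling condition in \cite{GRS13,GRS14}. See also \cite{FGJ} for a variational approach. These extensions use a scaling property of the cost.

The costs attached to general log-concave measures have no such property. Let $\phi$ be convex, with Legendre transform $\phi^*$. Wherever the gradients exist, set
\begin{equation}
\label{e-def}
L_\phi(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y),\qquad
H_\phi(x,p)=\sup_y\big\{p\cdot(x-y)-L_\phi(y,x)\big\}.
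\end{equation}
Thus $H_\phi(x,p)=x\cdot p-\phi^*(\nabla\phi(x))+\phi^*(\nabla\phi(x)-p)$. We call $\phi:\dR^n\to\dR$ \emph{admissible} if it is $\mathcal C^1$, strictly convex, and $\phi(x)/|x|\to\infty$ at infinity. Two results are known for $\mu=e^{-\phi}dx$ with $\phi$ admissible:
\begin{itemize}
\item inequality \eqref{e-t} holds with the Bregman cost $c=L_\phi$ (Bobkov and Ledoux \cite{BL}, see also \cite{CE});
\item inequality \eqref{e-ls} holds with $H=H_\phi$ (Gentil \cite{G05}).
\end{itemize}
Both come from the Pr\'ekopa--Leindler inequality. Gentil asked in \cite{G05}, and again in \cite[Remark 2.8]{G08}, whether the second implies the first. Since both are true for $e^{-\phi}dx$, we read the question as in the Otto--Villani theorem: $\phi$ is fixed and $\mu$ is arbitrary.

\medskip

We show that \eqref{e-ls} implies \eqref{e-t} for every sufficiently regular cost $c\geq0$ such that
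\begin{equation}
\label{e-sub}
c(y,y)=0\qquad\text{and}\qquad H(x,\nabla_xc(x,y))\leq c(x,y).
\end{equation}
No homogeneity, symmetry, doubling condition or triangle inequality is needed, and no constant is lost. The pair $(H_\phi,L_\phi)$ satisfies \eqref{e-sub} with equality. The answer to Gentil's question is therefore positive, for every admissible $\phi$ and every $\mu$.

We then go in the opposite direction for log-concave measures, and return to the aim of \cite{G05}: an inequality adapted to each of them. Let $\Lambda(p)=\log\int e^{p\cdot x}d\mu(x)$. We prove that every centered log-concave density on $\dR^n$ satisfies \eqref{e-ls} with a Hamiltonian $G\geq0$, convex in $p$, such that
\begin{equation}
\label{e-intro}
\log\int e^{G(x,p)}d\mu(x)\leq\tfrac12\Lambda(4p)+\tfrac12\Lambda(-6p)\qquad\text{for all }p\in\dR^n.
\end{equation}
For even measures the right-hand side is at most $\Lambda(6p)$. The inequality belongs to a one-parameter family whose endpoint is that of \cite{G05}. It is built from the moment measure theorem of Cordero-Erausquin and Klartag \cite{CK}. The closest earlier results are the weighted Poincar\'e inequalities of Klartag \cite{Kl} and Fathi \cite{Fa}, and the weighted logarithmic Sobolev inequality given by Kolesnikov's curvature bound \cite{Ko}. Their energies are quadratic in the gradient. Neither a quadratic Hamiltonian nor $H_\phi$ satisfies a bound like \eqref{e-intro}, even for the uniform measure on an interval (Remark~\ref{r-opt}).

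The position-independent Hamiltonian $\Lambda(Cp)$ would be the counterpart of the infimum convolution conjecture of Lata\l a and Wojtaszczyk \cite{LW}. Two consequences of that conjecture were recently established: the Kannan--Lov\'asz--Simonovits inequality (see \cite{BKL}) and the logarithmic Sobolev inequality for subgaussian log-concave measures \cite{OAI}. We do not use these results, and we do not prove the conjecture: \eqref{e-intro} is an average over $x$ for each fixed $p$, not a uniform bound.

\medskip

Section~\ref{s-main} contains the general theorem and first examples. Section~\ref{s-breg} treats Bregman costs, and shows that the linearization of the Pr\'ekopa--Leindler inequality in \cite{G05} can be reversed. Section~\ref{s-lc} proves \eqref{e-intro}. There we deduce that the answer to Gentil's question becomes negative if $H_\phi$ is replaced by $KH_\phi$, for any $K>1$.

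\section{Transportation inequality}
\label{s-main}

\subsection{The main theorem}

The proof uses only the behavior of the gradient under minima, so we state the result in that generality. Let $\mu$ be a probability measure on a Polish space $E$. Let $\cA$ be a set of real Borel functions which contains the constants and is stable under finite minima and addition of constants. A \emph{local energy} associates to each $g\in\cA$ a Borel function $\Gamma(g):E\to[0,\infty]$ such that, $\mu$-almost everywhere,
\begin{itemize}
\item[(a)] $\Gamma(0)=0$ and $\Gamma(g+r)=\Gamma(g)$ for $r\in\dR$;
\item[(b)] if $g=\min(g_1,\dots,g_k)$, then $\Gamma(g)(x)\leq\max\{\Gamma(g_j)(x)\,;\ g_j(x)=g(x)\}$.
\end{itemize}
The model case is $\Gamma(g)=H(\cdot,\nabla g)$.

\begin{ethm}
\label{t-main}
Let $\Gamma$ be a local energy such that, for every bounded $g\in\cA$,
\begin{equation}
\label{e-gamma}
\ent{e^g}\leq\int\Gamma(g)\,e^gd\mu.
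\end{equation}
Let $c:E\times E\to[0,\infty)$ be continuous. Assume that for every $y\in E$,
$$
c(y,y)=0,\qquad c(\cdot,y)\in\cA,\qquad\Gamma(c(\cdot,y))\leq c(\cdot,y)\quad\mu\text{-a.e.}
$$
Then $W_c(F\mu,\mu)\leq\ent{F}$ for every probability density $F$.
\end{ethm}

We differentiate an $L^\la$ norm, as in \cite{BGL}. The new point is that \eqref{e-sub} makes the cost a stationary subsolution of the equation below.

\begin{elem}
\label{l-mono}
Assume \eqref{e-gamma}. Let $0<\alpha<\beta$ and let $u_j(\la,x)$, $j\geq0$, be functions on $[\alpha,\beta]\times E$ which are $\mathcal C^1$ in $\la$. Suppose that for every $\la$, $u_j(\la,\cdot)\in\cA$ and
\begin{equation}
\label{e-hj}
\la\,\partial_\la u_j+\Gamma(u_j(\la,\cdot))\leq u_j\qquad\mu\text{-a.e.}
\end{equation}
Suppose also that each $\min(u_0,\dots,u_k)$ is bounded, and Lipschitz in $\la$ uniformly in $x$. Then $u=\inf_ju_j$ satisfies
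$$
\frac1\beta\log\int e^{u(\beta,\cdot)}d\mu\leq\frac1\alpha\log\int e^{u(\alpha,\cdot)}d\mu.
$$
\end{elem}

\begin{proof}
Fix $k$, and let $v=\min(u_0,\dots,u_k)$ and $I(\la)=\int e^{v(\la,\cdot)}d\mu$. The function $I$ is positive and Lipschitz. By Fubini's theorem, for almost every $\la$ the derivative $\partial_\la v(\la,x)$ exists for $\mu$-almost every $x$. For such $\la$, $I'=\int\partial_\la v\,e^vd\mu$.

Consider a point with $\alpha<\la<\beta$ where $\partial_\la v$ exists, and an index $j\leq k$ with $u_j=v$ there. Since $u_j-v\geq0$, we have $\partial_\la u_j=\partial_\la v$ at this point. Thus (b) and \eqref{e-hj} give $\Gamma(v)\leq v-\la\partial_\la v$ almost everywhere. For almost every $\la$ we obtain
$$
\la^2I\,\frac{d}{d\la}\Big(\frac{\log I}{\la}\Big)
=\ent{e^v}+\int(\la\partial_\la v-v)e^vd\mu
\leq\ent{e^v}-\int\Gamma(v)e^vd\mu\leq0.
$$
This proves the inequality for $v$. Let $k\to\infty$, using dominated convergence.
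\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Let $f$ be bounded and continuous, and write $Qf(x)=\inf_y\{f(y)+c(x,y)\}$. Choose a dense sequence $(y_j)_{j\geq1}$ in $E$ and set
$$
u_0(\la,x)=\la\sup f,\qquad u_j(\la,x)=\la f(y_j)+c(x,y_j).
$$
For $j\geq1$ we have $u_j-\la\partial_\la u_j=c(\cdot,y_j)$, so \eqref{e-hj} is the assumption on $c$. For $j=0$ it follows from (a). On $[\alpha,1]\times E$, the functions $\min(u_0,\dots,u_k)$ are bounded and $\|f\|_\infty$-Lipschitz in $\la$.

Taking $y=x$ shows that $Q(\la f)\leq\la f\leq u_0$. By continuity, $\inf_ju_j(\la,\cdot)=Q(\la f)$. Lemma~\ref{l-mono} gives
$$
\log\int e^{Qf}d\mu\leq\frac1\alpha\log\int e^{\alpha f}d\mu,
$$
and the right-hand side tends to $\int f\,d\mu$ as $\alpha\to0$. Recall the entropy inequality
\begin{equation}
\label{e-dv}
\int hF\,d\mu\leq\ent{F}+\log\int e^hd\mu.
\end{equation}
With $h=Qf$ it yields $\int Qf\,F\,d\mu-\int f\,d\mu\leq\ent F$. By Kantorovich duality \cite[Theorem 5.10]{Vi}, the supremum of the left-hand side over $f$ is $W_c(F\mu,\mu)$.
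\end{proof}

\subsection{Remarks and examples}

\begin{ecor}
\label{c-eucl}
Let $\mu$ be a probability measure on $\dR^n$. Let $H:\dR^n\times\dR^n\to[0,\infty]$ be Borel, with $H(x,0)=0$. Let $c\geq0$ be a continuous cost which satisfies \eqref{e-sub} wherever $\nabla_xc$ exists. Then \eqref{e-t} holds in each of the following cases.
\begin{enumerate}
\item The measure $\mu$ has a density, \eqref{e-ls} holds for all bounded Lipschitz functions, and $\min(c(\cdot,y),R)$ is Lipschitz for all $y$ and $R$.
\item The function $H$ is finite, continuous and convex in $p$, \eqref{e-ls} holds for all $g\in\mathcal C_c^\infty$, and each $c(\cdot,y)$ is $\mathcal C^1$ and tends to $+\infty$ at infinity.
\end{enumerate}
\end{ecor}

\begin{proof}
In the first case, let $\cA$ consist of the real functions $g$ such that $\min(g,R)$ is Lipschitz for all $R$, and let $\Gamma(g)=H(\cdot,\nabla g)$. Property (b) holds because $\nabla g=\nabla g_j$ almost everywhere on $\{g=g_j\}$.

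In the second case, let $\cA$ consist of the finite minima of constants and of $\mathcal C^1$ functions tending to $+\infty$. Set
$$
\Gamma(g)(x)=\lim_{r\to0}\ \sup\big\{H(x',\nabla g(x'))\,;\ |x'-x|<r,\ g\text{ is differentiable at }x'\big\}.
$$
This function is upper semicontinuous, and equals $H(\cdot,\nabla g)$ if $g$ is $\mathcal C^1$.

Let us check (b). If $g=\min_jg_j$ is differentiable at $x'$ and $g_j(x')=g(x')$, then $g_j$ lies between $g$ and a $\mathcal C^1$ function, with equality at $x'$. So $g_j$ is differentiable at $x'$ with the same gradient as $g$. For $x'$ close to $x$, only indices with $g_j(x)=g(x)$ can occur, and (b) follows.

A bounded $g\in\cA$ is Lipschitz and constant outside a compact set. Hence \eqref{e-ls} applies to its mollifications $g_\varepsilon$, which converge uniformly to $g$. The functions $H(\cdot,\nabla g_\varepsilon)$ are uniformly bounded. By Jensen's inequality and the continuity of $H$, their upper limit is at most $\Gamma(g)$ at every point. Fatou's lemma gives \eqref{e-gamma}.
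\end{proof}

\begin{exe}
\leavevmode
\begin{itemize}
\item Every $\mathcal C^1$ cost $c\geq0$ vanishing on the diagonal has a largest Hamiltonian satisfying \eqref{e-sub}, namely
$H(x,p)=\inf\{c(x,y)\,;\ \nabla_xc(x,y)=p\}$.
\item Let $c(x,y)=\theta(x-y)$, with $\theta$ admissible and $\theta\geq\theta(0)=0$. This Hamiltonian is then $p\cdot\nabla\theta^*(p)-\theta^*(p)$. The first case of Corollary~\ref{c-eucl} applies, however fast $\theta$ grows.
\item On a Polish metric space $(E,d)$, define $\cA$ as in the first case, and take $\Gamma(g)=C|\nabla g|^2/2$, where $|\nabla g|$ is the local slope. With $c=d^2/(2C)$ we recover the metric Otto--Villani theorem (see \cite{GRS14}).
\end{itemize}
\end{exe}

\section{Application to Bregman costs}
\label{s-breg}

\begin{ethm}
\label{t-breg}
Let $\phi$ be admissible and let $\mu$ be any probability measure on $\dR^n$. The following statements are equivalent.
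\begin{enumerate}
\item[(i)] For all $g\in\mathcal C^\infty_c$, $\ \ent{e^g}\leq\int H_\phi(x,\nabla g)\,e^gd\mu$.
\item[(ii)] Let $t,s>0$ with $t+s=1$, and let $g,h$ be bounded continuous functions such that
\begin{equation}
\label{e-plh}
h(tx+sy)\geq g(x)-\big(t\phi(x)+s\phi(y)-\phi(tx+sy)\big)\qquad\text{for all }x,y.
\end{equation}
Then $\big(\int e^{g/t}d\mu\big)^t\leq\int e^hd\mu$.
\end{enumerate}
They imply that, for every probability density $F$,
\begin{equation}
\label{e-bl}
W_{L_\phi}(F\mu,\mu)\leq\ent F.
\end{equation}
\end{ethm}

For $\mu=e^{-\phi}dx$, statement (ii) is the case of the Pr\'ekopa--Leindler inequality used in \cite{BL,G05}. The implication from (ii) to (i) is their linearization argument, which we give for a general measure.

\begin{proof}
Write $L=L_\phi$. The function $H_\phi$ is finite, continuous, nonnegative and convex in $p$, and it vanishes at $p=0$. For all $x,y,w$,
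$$
(\nabla\phi(x)-\nabla\phi(y))\cdot(x-w)-L(w,x)=L(x,y)-L(w,y).
$$
Taking the supremum over $w$, we get
\begin{equation}
\label{e-key}
H_\phi\big(x,\nabla\phi(x)-\nabla\phi(y)\big)=L(x,y).
\end{equation}
Since $\nabla_xL(x,y)=\nabla\phi(x)-\nabla\phi(y)$, this is \eqref{e-sub}. By the second case of Corollary~\ref{c-eucl}, (i) implies \eqref{e-bl}.

\medskip

Assume (i), and let us prove (ii). For $\la>1$ define
$$
c_\la(x,z)=\phi(x)+(\la-1)\phi(y)-\la\phi(z),\qquad\text{where }y=\frac{\la z-x}{\la-1}.
$$
We have $(\la-1)\partial_\la y=z-y$ and $\la(z-y)=x-y$. Therefore
$$
\nabla_xc_\la=\nabla\phi(x)-\nabla\phi(y),\qquad
\partial_\la c_\la=-L(z,y),\qquad
c_\la-\la\partial_\la c_\la=L(x,y).
$$
Let $(z_j)_{j\geq1}$ be dense in $\dR^n$, and put $u_0=\la\sup h$ and $u_j=\la h(z_j)+c_\la(\cdot,z_j)$. By \eqref{e-key} these functions satisfy \eqref{e-hj}, for the local energy built in the second case of Corollary~\ref{c-eucl}.

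Fix $1<\alpha<1/t$. For $j\geq1$, $u_j$ is $\mathcal C^1$ in $(\la,x)$ and tends to $+\infty$ with $|x|$, uniformly for $\la\in[\alpha,1/t]$. So Lemma~\ref{l-mono} applies on this interval. Since $c_\la(x,x)=0$,
$$
u(\la,x)=\inf_z\{\la h(z)+c_\la(x,z)\}\leq\la h(x).
$$
On the other hand, \eqref{e-plh} says that $u(1/t,\cdot)\geq g/t$. Hence
$t\log\int e^{g/t}d\mu\leq\alpha^{-1}\log\int e^{\alpha h}d\mu$, and we let $\alpha\to1$.

\medskip

Assume now (ii), and let $g\in\mathcal C_c^\infty$ and $s\leq1/2$. For $z=tx+sy$ we have
$t\phi(x)+s\phi(y)-\phi(z)=tL(x,z)+sL(y,z)$. We claim that
\begin{equation}
\label{e-claim}
R:=g(x)-g(z)-tL(x,z)-sL(y,z)\leq sH_\phi(z,\nabla g(z))+Cs^2,
\end{equation}
with $C$ independent of $x$, $y$ and $s$.

The function $\phi^*$ is superlinear and $|\nabla\phi(z)|\to\infty$ with $|z|$. Thus
$L(x,z)=\phi(x)+\phi^*(\nabla\phi(z))-x\cdot\nabla\phi(z)$
tends to infinity with $|z|$, uniformly for $x$ in the support of $g$. It follows that $R\leq0$ when $z$ is outside a fixed ball $B$.

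For $z\in B$ we use $x-z=(s/t)(z-y)$, which gives $R\leq s\,(2\|\nabla g\|_\infty|z-y|-L(y,z))$. This is nonpositive when $y$ is outside another fixed ball. When $y$ is in that ball, $g(x)-g(z)=s\nabla g(z)\cdot(z-y)+O(s^2)$ uniformly, and \eqref{e-claim} follows from \eqref{e-def}.

We may therefore apply (ii) with $h=g+sH_\phi(\cdot,\nabla g)+Cs^2$. The two sides agree at $s=0$, and comparing their derivatives there gives (i).
\end{proof}

The constant in \eqref{e-bl} cannot be improved: equality holds when $\mu=e^{-\phi}dx$ and $F\mu$ is a translate of $\mu$ (see \cite{CE}).

\medskip

Perturbation arguments, such as the one in \cite{G05}, produce a multiplicative constant. We denote by $\mathrm{LS}_\phi(K)$ and $\mathrm T_\phi(M)$ the inequalities (i) and \eqref{e-bl} with right-hand sides multiplied by $K$ and $M$. Such constants can be handled if the cost is almost symmetric, that is, if for some $\kappa\geq1$,
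\begin{equation}
\label{e-kappa}
L_\phi(x,y)\leq\kappa L_\phi(y,x)\qquad\text{for all }x,y.
\end{equation}
This condition is stable under sums and holds with $\kappa=1$ for quadratic forms. By homogeneity it holds for $|x|^r$ on the line when $r>1$, hence for $\sum_i|x_i|^r$ with $\kappa$ depending only on $r$.

\begin{ecor}
\label{c-kappa}
Let $\phi$ be admissible and satisfy \eqref{e-kappa}. For every probability measure and every $K\geq1$, $\mathrm{LS}_\phi(K)$ implies $\mathrm T_\phi(K^\kappa)$.
\end{ecor}

\begin{proof}
The map $\nabla\phi$ is a bijection of $\dR^n$, and $L_{\phi^*}(\nabla\phi(y),\nabla\phi(x))=L_\phi(x,y)$. So $\phi^*$ also satisfies \eqref{e-kappa}. Put $\xi=\nabla\phi(x)$ and $m(r)=H_\phi(x,rp)=L_{\phi^*}(\xi-rp,\xi)$. Then $rm'-m=L_{\phi^*}(\xi,\xi-rp)$ lies between $m/\kappa$ and $\kappa m$. Since $H_{\phi/r}(x,p)=m(r)/r$, integration gives
\begin{equation}
\label{e-scale}
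r^{1/\kappa}H_\phi\leq H_{\phi/r}\leq r^\kappa H_\phi\qquad(r\geq1).
\end{equation}
Apply Theorem~\ref{t-breg} to $\phi/r$ with $r=K^\kappa$.
\end{proof}

\section{Logarithmic Sobolev inequality for log-concave measures}
\label{s-lc}

In this section $\mu=e^{-V}dx$ is a probability measure, where $V:\dR^n\to\dR\cup\{+\infty\}$ is convex. Uniform measures on convex bodies are allowed.

Suppose that $\mu$ is centered. Cordero-Erausquin and Klartag \cite{CK} proved that there is a lower semicontinuous convex function $\psi:\dR^n\to\dR\cup\{+\infty\}$, unique up to translation, such that:
\begin{itemize}
\item $e^{-\psi}$ is a probability density, continuous outside a set of zero $(n-1)$-dimensional Hausdorff measure;
\item $\nabla\psi$ maps $e^{-\psi}dz$ to $\mu$.
\end{itemize}
They also proved, from the Pr\'ekopa--Leindler inequality, that for every convex $u$ with $0<\int e^{-u}dz<\infty$,
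\begin{equation}
\label{e-ck}
\int(\psi^*-u^*)\,d\mu\leq-\log\int e^{-u}dz.
\end{equation}
We call $\psi$ the \emph{moment potential} of $\mu$. The function $\psi^*$ is $\mu$-integrable, so it is finite in the interior of the support of $\mu$ and differentiable $\mu$-almost everywhere. Translating $\psi$ adds a linear function to $\psi^*$, which does not change the quantities \eqref{e-def}.

\begin{ethm}
\label{t-lc}
Let $\mu=e^{-V}dx$ be a centered log-concave probability measure, with moment potential $\psi$. For every $a\in[0,1)$ and every bounded Lipschitz function $g$,
\begin{equation}
\label{e-lc}
(1-a)\,\ent{e^g}\leq\int H_{V+a\psi^*}(x,\nabla g)\,e^gd\mu.
\end{equation}
In particular \eqref{e-ls} holds with $G=2H_{V+\psi^*/2}$. For all $p\in\dR^n$ and $s>0$, this Hamiltonian satisfies
\begin{equation}
\label{e-lap}
\int G(x,p)\,d\mu(x)\leq\Lambda(-4p),\qquad
\log\int e^{sG(x,p)}d\mu(x)\leq\tfrac12\Lambda(4sp)+\tfrac12\Lambda\big(-(2+4s)p\big).
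\end{equation}
\end{ethm}

The case $a=0$ is the inequality of \cite{G05}. Since $L_{V+a\psi^*}=L_V+aL_{\psi^*}$, we have for $a>0$
\begin{equation}
\label{e-min}
H_{V+a\psi^*}\leq\min(H_V,H_{a\psi^*}),\qquad H_{a\psi^*}(x,p)=aH_{\psi^*}(x,p/a).
\end{equation}

We need two lemmas. The first is a form of the convexity of entropy along generalized geodesics \cite{AGS}, which was used for Bregman costs in \cite{AC}. We include a proof because no smoothness is available here. The measure need not be centered in this lemma.

\begin{elem}
\label{l-hwi}
Let $g$ be bounded and Lipschitz, with $\int e^gd\mu=1$. Let $Z$ be a random vector with a density. Let $u_0,u_1$ be convex functions, almost surely finite at $Z$, such that $X=\nabla u_0(Z)$ has law $e^g\mu$ and $Y=\nabla u_1(Z)$ has law $\mu$. Then
$$
\ent{e^g}+\dE\,L_V(Y,X)\leq\dE\,\nabla g(X)\cdot(X-Y).
$$
\end{elem}

\begin{proof}
We use two facts from \cite[Section 4]{Mc}, with Hessians in the sense of Alexandrov. First, the density $w$ of $Z$ satisfies, almost surely,
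$$
w(Z)=e^{g(X)-V(X)}\det D^2u_0(Z)=e^{-V(Y)}\det D^2u_1(Z).
$$
Second, for $u$ convex and $f\geq0$ Borel, $\int f(\nabla u)\det D^2u\,dz\leq\int f\,dx$, where the first integral is over the interior of the domain of $u$.

Let $0<s<1$, $X_s=(1-s)X+sY$ and
$$
J_s=\frac{(1-s)V(X)+sV(Y)-V(X_s)}{s}\geq0.
$$
Apply the second fact to $u=(1-s)u_0+su_1$ and $f=e^{g-V}$. The concavity of $\log\det$ and the first fact give
$$
\dE\exp\big(g(X_s)-(1-s)g(X)+sJ_s\big)\leq1.
$$
By Jensen's inequality,
$$
\dE\,g(X)+\dE J_s\leq\dE\,\frac{g(X)-g(X_s)}s.
$$
Here $\dE\,g(X)=\ent{e^g}$. Both $V$ and $g$ are almost surely differentiable at $X$. As $s$ decreases to $0$, $J_s$ increases to $L_V(Y,X)$. The right-hand side converges by domination, since $\dE|X-Y|<\infty$.
\end{proof}

\begin{elem}
\label{l-shift}
The moment potential $\psi$ is finite on $\dR^n$. For all $\theta\in\dR^n$ and $r>0$,
\begin{equation}
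\label{e-shift}
\log\int e^{r(\psi(z-\theta)-\psi(z))}e^{-\psi(z)}dz\leq\Lambda\big(-(1+r)\theta\big).
\end{equation}
\end{elem}

\begin{proof}
Suppose that the domain of $\psi$ is not $\dR^n$. Then it lies in a half-space $\{z\cdot v\leq C\}$, with $|v|=1$. The lines of direction $v$ which meet its interior form a set of positive measure, and almost all of them avoid the discontinuities of $e^{-\psi}$. On such a line, $\ell(t)=\psi(z+tv)$ tends to $+\infty$ at the right endpoint $b<\infty$ of its domain.

Let $\varepsilon>0$, and choose $\delta\in(0,\varepsilon]$ such that $b-\delta$ is interior to the domain of $\ell$. For almost every $t<b$ close to $b$, we have $\ell'(t)>0$ and
$$
\ell(t)-\varepsilon\ell'(t)\leq\ell(t)-\delta\ell'(t)\leq\ell(t-\delta).
$$
The last quantity stays bounded, so $\int^b\ell'e^{\varepsilon\ell'-\ell}dt=\infty$. By Fubini's theorem, $\int(v\cdot x)_+e^{\varepsilon v\cdot x}d\mu=\infty$ for every $\varepsilon>0$. This is impossible for a log-concave measure, and so $\psi$ is finite.

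With $z'=z-\theta$, the integral in \eqref{e-shift} equals
$$
\int e^{(1+r)(\psi(z')-\psi(z'+\theta))}e^{-\psi(z')}dz'.
$$
By convexity, $\psi(z')-\psi(z'+\theta)\leq-\theta\cdot\nabla\psi(z')$. Since $\nabla\psi$ maps $e^{-\psi}dz'$ to $\mu$, we get \eqref{e-shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-lc}]
We may assume that $\int e^gd\mu=1$. Let $Z$ have density $e^{g(\nabla\psi)-\psi}$. Then $X=\nabla\psi(Z)$ has law $e^g\mu$, and $Z=\nabla\psi^*(X)$ almost surely. The relative entropy of the law of $Z$ with respect to $e^{-\psi}dz$ is $\ent{e^g}$.

Both $Z$ and $\mu$ have finite second moments. By Brenier's theorem \cite{Br}, there is a lower semicontinuous convex function $u$ such that $Y=\nabla u(Z)$ has law $\mu$. We have
$$
u(Z)+u^*(Y)=Z\cdot Y,\qquad\psi(Z)+\psi^*(X)=Z\cdot X.
$$
The four terms on the left are integrable, because each of the four functions has an affine minorant. In particular $u^*$ is finite near the origin, which is interior to the support of $\mu$. So $u$ grows at least linearly, and $0<\int e^{-u}dz<\infty$. The same identities give
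$$
L_{\psi^*}(Y,X)=\psi^*(Y)+\psi(Z)-Z\cdot Y=(\psi^*-u^*)(Y)+(\psi-u)(Z).
$$
By \eqref{e-ck}, the first term has mean at most $-\log\int e^{-u}dz$. By \eqref{e-dv}, applied to the measure $e^{-\psi}dz$, the second has mean at most $\ent{e^g}+\log\int e^{-u}dz$. Hence
\begin{equation}
\label{e-rev}
\dE\,L_{\psi^*}(Y,X)\leq\ent{e^g}.
\end{equation}
This is the inequality of \cite{BL} for $e^{-\psi}dz$, transported by $\nabla\psi$. Its arguments are in the opposite order to those of \eqref{e-bl}, which is the order needed in the definition of the Hamiltonian.

Lemma~\ref{l-hwi} applies to the same coupling. Together with \eqref{e-rev} it gives
$$
(1-a)\,\ent{e^g}\leq\dE\big[\nabla g(X)\cdot(X-Y)-L_{V+a\psi^*}(Y,X)\big]\leq\dE\,H_{V+a\psi^*}(X,\nabla g(X)),
$$
which is \eqref{e-lc}.

Finally, by \eqref{e-min}, for almost every $z$ and $x=\nabla\psi(z)$,
$$
G(x,p)\leq H_{\psi^*}(x,2p)=2p\cdot x+\psi(z-2p)-\psi(z).
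$$
Integrate with respect to $e^{-\psi}dz$. Since $\mu$ is centered, Jensen's inequality and \eqref{e-shift} with $r=1$ give the first bound in \eqref{e-lap}. The Cauchy--Schwarz inequality and \eqref{e-shift} with $r=2s$ give the second.
\end{proof}

The factor $1-a$ can be taken arbitrarily close to $1$. This shows that the constant in Theorem~\ref{t-breg} is critical, and that Corollary~\ref{c-kappa} is false without some assumption such as \eqref{e-kappa}.

\begin{ecor}
\label{c-counter}
Let $\mu=\frac12e^{-|x|}dx$ on $\dR$. For every $K>1$ there is an admissible $\phi$ such that $\mu$ satisfies $\mathrm{LS}_\phi(K)$, but satisfies $\mathrm T_\phi(M)$ for no finite $M$.
\end{ecor}

\begin{proof}
The change of variable $x=\mathrm{sign}(z)(e^{|z|}-1)$ shows that the moment potential of $\mu$ is $\psi(z)=e^{|z|}-1-|z|+\log2$. Thus
$$
\psi^*(x)=(1+|x|)\log(1+|x|)-|x|-\log2.
$$
The function $\phi=(1-1/K)\psi^*$ is admissible. By \eqref{e-lc} and \eqref{e-min} with $a=1-1/K$, the measure $\mu$ satisfies $\mathrm{LS}_\phi(K)$.

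Let $F\mu$ be the translate of $\mu$ by $R>0$. Then $\ent F\leq R$. Let $(X,Y)$ be any coupling of $F\mu$ and $\mu$. Since $\dE\phi'(Y)=0$,
$$
\dE\,L_\phi(X,Y)=\dE\phi(X)-\dE\phi(Y)-\dE\big[\phi'(Y)(X-R-Y)\big]\geq\phi(R)-C,
$$
by the Jensen and Cauchy--Schwarz inequalities. The constant $C$ depends neither on $R$ nor on the coupling, and $\phi(R)/R\to\infty$.
\end{proof}

Under \eqref{e-kappa}, on the contrary, the two inequalities are equivalent for log-concave measures, up to a mild regularity assumption. For $\kappa=1$ we recover the factor $4$ of \cite{OV}.

\begin{ecor}
Let $\phi$ be admissible and satisfy \eqref{e-kappa}. Let $\mu$ have a log-concave density, and assume that its image under $\nabla\phi$ has a density. For $M\geq1$, $\mathrm T_\phi(M)$ implies $\mathrm{LS}_\phi\big(2(2\kappa M)^\kappa\big)$.
\end{ecor}

\begin{proof}
Let $g$ be bounded and Lipschitz, with $\int e^gd\mu=1$. Choose a coupling $(X,Y)$ of $e^g\mu$ and $\mu$ which minimizes $\dE\,L_\phi(Y,X)$. The minimum is at most $\kappa M\,\ent{e^g}$.

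Put $Z=\nabla\phi(X)$. This vector has a density, $X=\nabla\phi^*(Z)$, and
$$
L_\phi(Y,X)=\phi(Y)+\phi^*(Z)-Z\cdot Y.
$$
By optimality \cite[Theorem 5.10]{Vi}, the law of $(Z,Y)$ is concentrated on a cyclically monotone set. Rockafellar's theorem then gives $Y=\nabla u(Z)$ for a convex function $u$. By Lemma~\ref{l-hwi}, \eqref{e-def} and \eqref{e-scale}, with $r=2\kappa M$,
$$
\ent{e^g}\leq\dE\,H_{\phi/r}(X,\nabla g(X))+\frac1r\dE\,L_\phi(Y,X)
\leq r^\kappa\,\dE\,H_\phi(X,\nabla g(X))+\frac12\ent{e^g}.
$$
This proves the corollary.
\end{proof}

\begin{erem}
\label{r-opt}
The Laplace transform cannot be avoided in \eqref{e-lap}. Let $p$ be interior to the domain of $\Lambda$, and suppose that \eqref{e-ls} holds for $g(x)=p\cdot x$ with some $H\geq0$. Applying \eqref{e-dv} to $2H(\cdot,p)$ gives
$$
\log\int e^{2H(x,p)}d\mu(x)\geq p\cdot\nabla\Lambda(p)-\Lambda(p)\geq\Lambda(p)-2\Lambda(p/2).
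$$

For the uniform measure on $[-1,1]$ we have $\Lambda(p)\leq\min(p^2/6,|p|)$. Here $H_V(x,p)=xp+|p|$ has mean $|p|$, which is too large for small $p$. A nonzero quadratic Hamiltonian has a mean proportional to $p^2$, which is too large for large $p$. So neither has a mean bounded by $\Lambda(Cp)$, whatever the constant $C$.
\end{erem}

\begin{exe}
Both examples use the bound $G(x,p)\leq H_{\psi^*}(x,2p)$.
\begin{itemize}
\item For the uniform measure on $[-1,1]^n$, $\psi(z)=2\sum_i\log\cosh(z_i/2)$ up to a constant. Each summand has first derivative bounded by $1$ and second derivative bounded by $1/2$. We recover the two-level inequality
$$
\ent{e^g}\leq\int\sum_i\min\big(|\partial_ig|^2,\,4|\partial_ig|\big)\,e^gd\mu.
$$
\item Let $\mu$ be uniform on the simplex $\{x\in[0,1]^N\,;\ \sum_ix_i=1\}$, viewed in its affine hull with the origin at the barycenter. On the hyperplane $\sum_iz_i=0$ we have $\psi(z)=N\log\sum_ie^{z_i/N}$ up to a constant, because $e^{-\psi}$ and $\det D^2\psi$ are then both proportional to $\prod_ix_i$. Hence $L_{\psi^*}(y,x)=N\sum_iy_i\log(y_i/x_i)$, and for smooth $g$,
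$$
\ent{e^g}\leq N\int\log\Big(\sum_ix_i\,e^{2(x\cdot\nabla g-\partial_ig)/N}\Big)e^gd\mu.
$$
\end{itemize}
\end{exe}

\begin{thebibliography}{GGM05}

\bibitem[AC21]{AC} K.~Ahn and S.~Chewi. Efficient constrained sampling via the mirror-Langevin algorithm. {\em Adv. Neural Inf. Process. Syst.}, 34, 2021.

\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. {\em Gradient flows in metric spaces and in the space of probability measures}. Birkh\"auser, second edition, 2008.

\bibitem[BGL01]{BGL} S.~Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. {\em J. Math. Pures Appl.}, 80(7):669--696, 2001.

\bibitem[BKL26]{BKL} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem[BL00]{BL} S.~Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. {\em Geom. Funct. Anal.}, 10(5):1028--1052, 2000.

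\bibitem[Bre91]{Br} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. {\em Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem[CE17]{CE} D.~Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms and applications. {\em Canad. J. Math.}, 69:481--501, 2017.

\bibitem[CK15]{CK} D.~Cordero-Erausquin and B.~Klartag. Moment measures. {\em J. Funct. Anal.}, 268:3834--3866, 2015.

\bibitem[Fat19]{Fa} M.~Fathi. Stein kernels and moment maps. {\em Ann. Probab.}, 47:2172--2185, 2019.

\bibitem[FGJ17]{FGJ} J.~Fontbona, N.~Gozlan, and J.-F.~Jabir. A variational approach to some transport inequalities. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 53:1719--1746, 2017.

\bibitem[Gen05]{G05} I.~Gentil. Logarithmic Sobolev inequality for log-concave measure from Pr\'ekopa--Leindler inequality. arXiv preprint, March 2005.

\bibitem[Gen08]{G08} I.~Gentil. From the Pr\'ekopa--Leindler inequality to modified logarithmic Sobolev inequality. {\em Ann. Fac. Sci. Toulouse Math.}, 17:291--308, 2008. arXiv:0710.5025.

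\bibitem[GGM05]{GGM} I.~Gentil, A.~Guillin, and L.~Miclo. Modified logarithmic Sobolev inequalities and transportation inequalities. {\em Probab. Theory Related Fields}, 133:409--436, 2005.

\bibitem[GRS13]{GRS13} N.~Gozlan, C.~Roberto, and P.-M.~Samson. Characterization of Talagrand's transport-entropy inequalities in metric spaces. {\em Ann. Probab.}, 41:3112--3139, 2013.

\bibitem[GRS14]{GRS14} N.~Gozlan, C.~Roberto, and P.-M.~Samson. Hamilton Jacobi equations on metric spaces and transport-entropy inequalities. {\em Rev. Mat. Iberoam.}, 30:133--163, 2014.

\bibitem[Kla13]{Kl} B.~Klartag. Poincar\'e inequalities and moment maps. {\em Ann. Fac. Sci. Toulouse Math.}, 22:1--41, 2013.

\bibitem[Kol14]{Ko} A.~V.~Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. {\em Discrete Contin. Dyn. Syst.}, 34:1511--1532, 2014.

\bibitem[LW08]{LW} R.~Lata\l a and J.~O.~Wojtaszczyk. On the infimum convolution inequality. {\em Studia Math.}, 189:147--187, 2008.

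\bibitem[McC97]{Mc} R.~J.~McCann. A convexity principle for interacting gases. {\em Adv. Math.}, 128:153--179, 1997.

\bibitem[Ope26]{OAI} OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.

\bibitem[OV00]{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. {\em J. Funct. Anal.}, 173(2):361--400, 2000.

\bibitem[Vil09]{Vi} C.~Villani. {\em Optimal transport, old and new}. Springer, 2009.

\end{thebibliography}
\end{document}
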